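# The Feasible Region of Redistricting Is a Configuration Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative black-box optimization handles implicit constraints by searching a latent space in which every point should decode to a feasible decision. Whether such a space exists depends on the shape of the feasible region. We determine this shape for the contiguity constraint in redistricting. For $J$ zones on an $m\times n$ grid, we construct a natural map from the feasible region to the space of $J$ distinct labeled points in $\mathbb R^3$. It is a homotopy equivalence if and only if $\min(m,n)\ge 2J-1$. The third dimension records which zones surround which. On such grids, a constraint-free conditional autoencoder needs $J$ values of its conditioning label to reconstruct arbitrary compact sets of feasible decisions, whatever its latent dimension, and $J$ values suffice. The lower bound holds on every planar map with a large enough grid minor.

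## 1 Introduction

Police redistricting asks for a division of a city into contiguous zones that performs well under an expensive queueing model. Xing, Lee, Liu and Zhu (2025) approach it with CageBO. This method trains a conditional autoencoder to translate between the feasible region and a constraint-free latent space, and then runs Bayesian optimization on the latent side. All feasible decisions share one conditioning label. An infeasible output is replaced by the nearest observed feasible decision.

That design raises two questions. (1) Xing et al. suggest that the feasible region has a complicated, possibly manifold-like shape. *What is the shape?* (2) Their repair step is meant to correct poorly generated decisions. *Could a good enough autoencoder do without it?*

In this paper we answer both questions for contiguity. A grid carries a vast number of plans, including spirals and interlocking combs that leave no room to move. Nevertheless, past an explicit grid size, the homotopy type of the feasible region depends only on the number of zones.

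**Contributions.**

1. We show that the feasible region of a grid with both sides at least $2J-1$ is homotopy equivalent to the configuration space $\mathrm{Conf}_J(\mathbb R^3)$. On every smaller grid, our map fails to be an equivalence.
2. We show that this configuration space is a homotopy retract of the feasible region of every planar map containing such a grid as a minor.
3. We deduce that $J$ is the exact number of labels needed on these grids. With fewer labels, an accurate decoder produces infeasible plans with positive probability after almost any small change to its output bias.

**Related work.** Research on spaces of districting plans has concentrated on whether local moves connect them (Akitaya et al. 2019; Emre, Jerison and Veomett 2026). We know of no earlier determination of their higher homotopy type. León and Ziegler (2015) study spaces of convex partitions and show that those of $\mathbb R^d$ into two parts form a homotopy $(d-1)$-sphere. For two zones, our feasibility condition is the one behind the graph parameter of van der Holst, Laurent and Schrijver (1995).

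The closest precedent for the extra dimension comes from operad theory. Noncrossing partitions of a circle model configurations in the plane (see Salvatore 2008). Bargheer (2010) proves that recursive hyperplane cuts of $S^n$, subject to a condition on the pieces, model configurations in $\mathbb R^{n+1}$. His argument relies on the hyperplanes and the cutting trees. Our zones are arbitrary connected sets in a fixed finite graph. The closest finite model is the cube complex of hard squares in a rectangle (Alpert et al. 2020), which we use to control the fundamental group.

Topological obstructions to autoencoding, and the use of several charts to avoid them, are well established for data manifolds (Schonsheck, Chen and Lai 2019; Kvalheim and Sontag 2023; Paluzo-Hidalgo and Ike 2026). Our label count uses the classical Lusternik–Schnirelmann argument. The new ingredient is the identification of the space to which it applies.

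## 2 Preliminaries

**Problem setup.** Let $G$ be a connected planar graph whose $L$ vertices are the service regions, and let $J\ge2$. A *plan* is a tuple $A=(A_1,\dots,A_J)$ of pairwise disjoint, nonempty, connected vertex sets, called zones. A plan may leave regions undecided, and it can always be completed by attaching them one at a time to adjacent zones. Plans form a poset $P=P(G,J)$ under zonewise inclusion.

A decoder outputs a score matrix $x\in\mathcal X=\mathbb R^{L\times J}$, which we round by giving each region to its highest-scoring zone. Tied regions stay undecided:
$$A_j(x)=\{l: x_{lj}>x_{lk}\text{ for all }k\ne j\}.$$
The *feasible region* is
$$\mathcal S=\{x\in\mathcal X: A(x)\in P\}.$$
Away from ties, this is the usual requirement that the rounded assignment have $J$ contiguous zones.

Let $\mathbf 1_A$ be the $0/1$ matrix of a plan. The *core* $\mathcal K\subset\mathcal S$ is the union of the simplices $\mathrm{conv}(\mathbf 1_{A^0},\dots,\mathbf 1_{A^t})$ over all chains $A^0<\dots<A^t$. It is a copy of the order complex of $P$, and the appendix gives a deformation retraction $r:\mathcal S\to\mathcal K$. Topological statements about a poset refer to its order complex. An *ideal* is a downward closed subposet.

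**Conditional autoencoders.** A conditional autoencoder consists of continuous maps $\mathtt{enc}_c:\mathcal X\to\mathbb R^d$ and $\mathtt{dec}_c:\mathbb R^d\to\mathcal X$, indexed by finitely many labels $c$. Its *error* on a set $\mathcal D$ is
$$\sup_{x\in\mathcal D}\ \min_c\ \|\mathtt{dec}_c(\mathtt{enc}_c(x))-x\|_\infty .$$
It is *constraint-free* if every decoder takes all its values in $\mathcal S$.

**Configuration spaces.** The space $\mathrm{Conf}_J(\mathbb R^3)$ consists of $J$-tuples of distinct points. It is simply connected and has free homology with Poincaré polynomial $\prod_{i=1}^{J-1}(1+it^2)$ (Fadell and Neuwirth 1962). It therefore has the homotopy type of a CW complex of dimension $2J-2$.

## 3 Proposed Method

We represent each zone by one point in space. Its horizontal position lies in the zone or in one of the zone's holes. When two points share a horizontal position, the surrounding zone is placed higher.

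### 3.1 Spatial Representation of Plans

A *domain* is a nonempty, bounded, connected open subset of the plane. Its *fill* $\widehat U$ is the union of $U$ with the bounded components of its complement. We use three standard facts of plane topology:

- The fill of a domain is a contractible domain.
- If $U,U'$ are disjoint, then either their fills are disjoint, or one fill, say $\widehat U$, lies in $\widehat{U'}\setminus U'$. In the latter case $U'$ *encloses* $U$.
- Enclosure is a strict partial order, and it persists when the domains grow while staying disjoint.

Let $\mathcal P$ be the poset of $J$-tuples of pairwise disjoint domains. For $A\in\mathcal P$, write $i\prec_A j$ if $A_j$ encloses $A_i$, and define
$$W(A)=\Big\{(u_j,h_j)_{j}\in(\mathbb R^2\times\mathbb R)^J:\ u_j\in\widehat A_j,\ \text{ and } h_i<h_j\text{ whenever }u_i=u_j,\ i\prec_A j\Big\}.$$
This is an open subset of $\mathrm{Conf}_J(\mathbb R^3)$ that grows with $A$. It is contractible: move the heights linearly to a fixed vector compatible with $\prec_A$, then contract $\prod_j\widehat A_j$.

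Induction over skeleta now gives a map $e:\mathcal P\to\mathrm{Conf}_J(\mathbb R^3)$ that sends each simplex with top element $A$ into $W(A)$. This property determines $e$ up to homotopy.

Draw $G$ in the plane with polygonal edges, using the standard drawing for a grid. Replacing each zone $B$ by a thin neighborhood $\theta(B)$ of the induced subgraph $G[B]$ defines $\theta:P\to\mathcal P$, and hence enclosure between zones. Our representation is
$$e_G=e\circ\theta\circ r:\ \mathcal S\longrightarrow \mathrm{Conf}_J(\mathbb R^3).$$

### 3.2 Theoretical Analysis

**Theorem 1.**

*(a) For the $m\times n$ grid, $e_G$ is a homotopy equivalence if and only if $\min(m,n)\ge2J-1$.*

*(b) Let $2\le q\le J$. Suppose the planar graph $G$ has a $(2q-1)\times(2q-1)$ grid minor whose branch sets leave at least $J-q$ regions unused. Then $\mathrm{Conf}_q(\mathbb R^3)$ is a homotopy retract of $\mathcal S$.*

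**Remark.** The threshold $2J-1$ is the width needed to nest all $J$ zones. Nesting is also the source of the third dimension. Plans without enclosures have the homotopy type of $\mathrm{Conf}_J(\mathbb R^2)$ once $\min(m,n)\ge J$, as shown at the end of Step 5.

**Theorem 2.**

*(a) Let $G$ and $q$ be as in Theorem 1(b). A conditional autoencoder with fewer than $q$ labels and error below $1/2$ on $\mathcal K$ is not constraint-free. Moreover, for almost every sufficiently small bias $b\in\mathcal X$, there is a label $c$ such that, with positive probability over $z\sim\mathcal N(0,I)$, the matrix $\mathtt{dec}_c(z)+b$ has no ties and is infeasible.*

*(b) On a grid with $\min(m,n)\ge2J-1$, every compact $\mathcal D\subset\mathcal S$ admits a constraint-free conditional autoencoder with $J$ labels and error zero.*

**Remark.** The last assertion of (a) does not depend on our treatment of ties. Its conclusion concerns tie-free outputs. Its hypothesis holds whenever the error is below $1/2$ on the tie-free feasible matrices in $[0,1]^{L\times J}$. Indeed, each $x\in\mathcal K$ is a limit of such matrices $(1-t)x+t\mathbf 1_{A'}$, where $A'$ completes $A(x)$. The constant $1/2$ cannot be raised, since a constant feasible decoder near the all-$\frac12$ matrix has error arbitrarily close to $1/2$.

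Both theorems are proved in the appendix.

## 4 Case Study: Police Redistricting

**Redistricting a $6\times6$ grid.** The synthetic benchmark of Xing et al. has $J=4$, so it falls one row and one column short of the threshold. A $5\times5$ subgrid and one spare region give $q=3$. A constraint-free autoencoder with error below $1/2$ on the core therefore needs at least three feasible labels, whereas CageBO uses one. Raising the latent dimension does not help.

**Redistricting larger grids.** With four zones on any grid of size at least $7\times7$, the feasible region is simply connected and has Poincaré polynomial $1+6t^2+11t^4+6t^6$. Exactly four labels are needed for its core.

These statements concern continuous families of decisions. They do not prevent one decoder from fitting a finite training set, and they do not quantify the failure probability.

## 5 Conclusion

On large grids, contiguous plans have the homotopy type of configurations of points in space, and this fixes the number of constraint-free latent spaces needed to represent them. For an accurate single-label model, infeasible outputs are unavoidable however well it is trained.

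We have not determined the full homotopy type on smaller grids, on general planar maps, under balance constraints, or when every resolution of a tie must be feasible. The decoders in Theorem 2(b) use $d=LJ$ and may leave regions undecided.

## References

- Akitaya, H. A., et al. 2019. Reconfiguration of connected graph partitions. arXiv:1902.10765.
- Alpert, H.; Bauer, U.; Kahle, M.; MacPherson, R.; Spendlove, K. 2020. Homology of configuration spaces of hard squares in a rectangle. arXiv:2010.14480.
- Bargheer, T. 2010. The cleavage operad and string topology of higher dimension. arXiv:1012.4839.
- Cornea, O.; Lupton, G.; Oprea, J.; Tanré, D. 2003. *Lusternik–Schnirelmann Category*. AMS.
- Emre, M.; Jerison, D. C.; Veomett, E. 2026. Connectivity of districting metagraphs. arXiv:2606.10152.
- Fadell, E.; Neuwirth, L. 1962. Configuration spaces. *Math. Scand.* 10.
- Hatcher, A. 2002. *Algebraic Topology*. Cambridge University Press.
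- van der Holst, H.; Laurent, M.; Schrijver, A. 1995. On a minor-monotone graph invariant. *J. Combin. Theory B* 65.
- Hu, S.-T. 1965. *Theory of Retracts*. Wayne State University Press.
- Kvalheim, M. D.; Sontag, E. D. 2023. Why should autoencoders work? arXiv:2310.02250.
- León, E.; Ziegler, G. M. 2015. Spaces of convex $n$-partitions. arXiv:1511.02904.
- Lurie, J. 2017. *Higher Algebra*.
- Paluzo-Hidalgo, E.; Ike, Y. 2026. Learning tangent bundles and characteristic classes with autoencoder atlases. arXiv:2602.22873.
- Quillen, D. 1978. Homotopy properties of the poset of nontrivial $p$-subgroups of a group. *Adv. Math.* 28.
- Salvatore, P. 2008. The topological cyclic Deligne conjecture. arXiv:0806.3904.
- Schonsheck, S.; Chen, J.; Lai, R. 2019. Chart auto-encoders for manifold structured data. arXiv:1912.10094.
- Thomason, R. W. 1979. Homotopy colimits in the category of small categories. *Math. Proc. Cambridge Philos. Soc.* 85.
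- Xing, W.; Lee, J.; Liu, C.; Zhu, S. 2025. Black-box optimization with implicit constraints for public policy. *AAAI*. arXiv:2310.18449.

## Appendix: Details of Theoretical Analysis

The standard results used below are stated at the end as Lemmas 3–8. "Equivalence" means homotopy equivalence, and homology has integer coefficients.

### Proof of Theorem 1

We first treat zones in the plane, then descend to the infinite grid and to finite grids.

**Step 0: Retraction to the core.** Suppose $y\ge0$ has at most one nonzero entry per row and $A(y)\le A(x)$. Checking each row gives
$$A((1-t)y+tx)=A(x)\qquad(0<t\le1).\tag{1}$$
For $x\in\mathcal S$ and $B\in P$, put
$$\mu_{lj}=\big(x_{lj}-\max_{k\ne j}x_{lk}\big)_+,\qquad \lambda_B=\Big(\min_{(l,j):\,l\in B_j}\mu_{lj}-\max_{(l,j):\,l\notin B_j}\mu_{lj}\Big)_+ .$$
The plans with $\lambda_B>0$ are superlevel sets of $\mu$, so they form a chain, whose top is $A(x)$. Thus
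$$r(x)=\sum_B\lambda_B\mathbf 1_B\Big/\sum_B\lambda_B$$
is continuous, lies in $\mathcal K$, and satisfies $A(r(x))=A(x)$. On $\mathcal K$ the $\lambda_B$ are the barycentric coordinates, so $r$ fixes $\mathcal K$. By (1), the segment from $x$ to $r(x)$ stays in $\mathcal S$.

**Step 1: Zones in the plane.** Call a domain *dyadic* if its complement is a union of closed squares of some lattice $2^{-t}\mathbb Z^2$. Let $\mathcal P_{\rm dy}\subset\mathcal P$ consist of the tuples of dyadic domains. We show that $e$ restricted to $\mathcal P_{\rm dy}$ is an equivalence.

By Lemma 6, it suffices to fix a configuration $p=(u_j,h_j)_j$ and contract
$$Q=\{A\in\mathcal P_{\rm dy}:p\in W(A)\}.$$
Write $i\prec_p j$ if $u_i=u_j$ and $h_i<h_j$. For each strict partial order $\prec$ containing $\prec_p$, let
$$Q_\prec=\{A\in\mathcal P_{\rm dy}:\ u_j\in\widehat A_j\text{ for all }j,\ \ {\prec_A}\subseteq{\prec}\}.$$
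These sets are ideals of $Q$, and the family is closed under intersection. They cover $Q$, since each $A\in Q$ satisfies ${\prec_p}\subseteq{\prec_A}$. By Lemma 4, it suffices to contract each $Q_\prec$.

Number the zones along a linear extension of $\prec$, and take a finite subposet of $Q_\prec$. Choose small open squares $O_j\ni u_j$ with dyadic corners such that:

- $\overline{O_j}\subset\widehat A_j$ for every $A$ in the subposet;
- $\overline{O_i}\subset O_j$ if $i\prec_p j$;
- $\overline{O_i}\cap\overline{O_j}=\emptyset$ if $u_i\neq u_j$.

Put $E_k=\bigcup_{i<k}\overline{O_i}$ and $D_k=O_k\setminus E_k$. Then $(D_1,\dots,D_J)\in Q_\prec$, so $Q_\prec$ is nonempty. For each $k$, consider the following order-preserving functions of $A$:
$$(D_{<k},\,A_k,\,A_{>k})\ \le\ (D_{<k},\,\widehat A_k\setminus E_k,\,A_{>k})\ \ge\ (D_{<k},\,D_k,\,A_{>k}).\tag{2}$$

We check that they take values in $Q_\prec$. For $i<l$, the fill $\widehat A_i$ misses $A_l$, and it is either inside $\widehat A_l$ or disjoint from it. Hence $A_k$ misses $E_k$, and the entries of each tuple are pairwise disjoint. Also, $\widehat A_k\setminus E_k$ arises by deleting finitely many disjoint closed squares from $\widehat A_k$, so it is a dyadic domain with fill $\widehat A_k$.

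The $i$th fill in each tuple is therefore $O_i$ or $\widehat A_i$, and it contains $u_i$. If the $i$th and $l$th fills meet with $i<l$, then $i\prec_A l$ and the former lies in the latter. So no new enclosure appears.

By Lemma 3, the comparisons (2) join the inclusion of the finite subposet to a constant map. Thus $Q_\prec$ is contractible.

**Step 2: The infinite grid.** Let $P_\infty$ be the poset of plans with finite zones in the infinite square grid. Let $s_i$ duplicate column $i$ and move all later columns one place to the right.

The plans $s_iA$ and $s_{i+1}A$ differ only in column $i+1$. Their zonewise intersection is again a plan, because every zone edge between the old columns $i$ and $i+1$ survives as a path of length two. Therefore
$$s_i\ \ge\ s_i\cap s_{i+1}\ \le\ s_{i+1}.\tag{3}$$
On a finite subposet, $s_i$ is the identity for large $i$ and a translation for very negative $i$. So duplications and translations induce the identity on $H_*(P_\infty)$. The same holds for rows.

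Regard each vertex as the center of a unit square, and send each zone to the interior of the union of its squares. This embeds $P_\infty$ in $\mathcal P_{\rm dy}$. The embedding dominates $\theta$, so the two are homotopic in $\mathcal P$.

The poset $\mathcal P_{\rm dy}$ is an increasing union of copies of $P_\infty$, where each inclusion splits every square into four. On a finite subposet, this splitting is a composite of duplications and translations, so it induces the identity on homology. With Step 1, it follows that
$$e\theta:P_\infty\to\mathrm{Conf}_J(\mathbb R^3)\quad\text{is a homology isomorphism.}\tag{4}$$

**Step 3: Two columns per zone suffice.** Fix the number $m$ of rows. For a nonempty set $I$ of zone names, let $F_{[a,b]}(I)$ be the poset of plans indexed by $I$ in columns $a,\dots,b$. Let $N_w(I)\subseteq F_{[1,w]}(I)$ be the ideal of plans that leave some column empty. We claim that
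$$N_w(I)\hookrightarrow F_{[1,w]}(I)\quad\text{is an equivalence if }w>2|I|.\tag{5}$$

For a strict partial order $\prec$ on $I$, let $F_\prec$ be the ideal of plans with ${\prec_A}\subseteq{\prec}$. These ideals cover $F_{[1,w]}(I)$, and the family is closed under intersection. By Lemma 4, it suffices to treat the inclusion $N_w(I)\cap F_\prec\hookrightarrow F_\prec$.

Number $I$ along a linear extension of $\prec$. Let $Q_0$ be either of these two posets. Let $Q_k$ consist of its plans in which $A_1\cup\dots\cup A_t$ occupies at most $2t$ columns for every $t\le k$. Since $w>2|I|$, the poset $Q_{|I|}$ is the same for both choices of $Q_0$. It remains to show that each inclusion $Q_k\hookrightarrow Q_{k-1}$ is an equivalence.

By Lemma 5, we may fix all zones other than the $k$th. Let $\mathcal B'\subseteq\mathcal B$ be the choices for the $k$th zone that give plans in $Q_k$ and $Q_{k-1}$, respectively. Both posets split over the components of the graph left after deleting the fixed zones, so we restrict to one component $G_0$.

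View the rectangle as a complex of vertices, edges and squares. For $B\in\mathcal B$, let $\widehat B$ be the drawing of $G[B]$ together with its bounded faces. This is a contractible subcomplex. Put $B^+=V(G_0)\cap\widehat B$.

The set $B^+$ is connected, since a path in $G_0$ from an enclosed vertex stays enclosed until it reaches $B$. It has the same fill and columns as $B$, and the same enclosure relations with the fixed zones. Thus both $\mathcal B$ and $\mathcal B'$ are closed under $B\mapsto B^+$. Both are also closed under taking nonempty connected subsets.

Let $\Phi$ be the poset of cells lying in $\widehat B$ for some $B\in\mathcal B$. The relative interior of $\sigma\in\Phi$ lies in a unique vertex, open edge or bounded face of the plane graph $G_0$. Let $B_\sigma$ be that vertex, the ends of that edge, or the boundary vertices of that face. It is connected because $G_0$ is connected. Moreover,
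$$\sigma\subseteq\widehat{B_\sigma},\qquad\text{and}\qquad \sigma\subseteq\widehat B\ \Longrightarrow\ B_\sigma\subseteq B^+.\tag{6}$$
In particular, $B_\sigma\in\mathcal B$.

The key point is that $B_\sigma\in\mathcal B'$. This is clear for a vertex or an edge. Suppose $B_\sigma$ bounds a face $f$ and spans columns $a,\dots,b$. For $a<c<b$, the line of column $c$ meets $f$, and each component of the intersection is an open segment between two vertices of $G_0$.

Because $G_0$ is an induced subgraph, this segment has length at least two. It therefore contains a vertex outside $G_0$ and adjacent to $G_0$, which must belong to a fixed zone $A_i$. That zone is enclosed by $B_\sigma$, so $i\prec k$ and hence $i<k$. Thus $B_\sigma$ adds at most the two columns $a,b$ to those occupied by $A_1,\dots,A_{k-1}$, as required.

Now consider the ideal
$$R=\{(\sigma,B):\sigma\subseteq\widehat B\}\subseteq\Phi\times\mathcal B^{\rm op},$$
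and its analogue $R'$ for $\mathcal B'$. In either one, the slice over $B$ is the face poset of $\widehat B$, which is contractible. By (6), the slice over $\sigma$ contracts through $B\subseteq B^+\supseteq B_\sigma$. By Lemma 5, all four projections are equivalences. Hence so are $R'\hookrightarrow R$ and $\mathcal B'\hookrightarrow\mathcal B$. This proves (5).

**Step 4: Homology stabilizes at width $2J-1$.** Define the relative simplicial chain complexes
$$T_w(I)=C_*\big(F_{[1,w]}(I),N_w(I)\big),\qquad Z_n(I)=C_*\big(F_{[1,n]}(I),F_{[2,n]}(I)\big).$$
We prove by induction on $|I|$ that $Z_n(I)$ is acyclic for $n\ge2|I|$.

Fix such an $n$. The quotient $Z_{n+1}(I)/Z_n(I)$ has a basis of chains whose top plan occupies both column $1$ and column $n+1$. Filter it by the largest $w$ such that the top plan occupies all of the columns $1,\dots,w$. The boundary operator cannot increase $w$, and $w=n$ does not occur.

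For $w=n+1$, the graded piece is $T_{n+1}(I)$, which is acyclic by (5).

For $w\le n-1$, column $w+1$ is empty throughout the chain. It separates the zones into nonempty sets $I'$ on the left and $I''$ on the right. By the Eilenberg–Zilber theorem, after reflecting the right part, the graded piece is chain equivalent to
$$\bigoplus_{I=I'\sqcup I''}T_w(I')\otimes Z_{n-w}(I'').$$
If $w>2|I'|$, the first factor is acyclic by (5). Otherwise $n-w\ge2|I''|$, and the second factor is acyclic by induction. Both factors are complexes of free groups, so every summand is acyclic. When $|I|=1$ there are no summands, which starts the induction.

It follows that $Z_n(I)$ has the same homology as the union
$$\bigcup_{t\ge n}Z_t(I)=C_*\big(F_{[1,\infty)}(I),F_{[2,\infty)}(I)\big).$$
The shift $s_0$ maps $F_{[1,\infty)}(I)$ isomorphically onto $F_{[2,\infty)}(I)$. By (3) for $i\ge0$, it induces the identity on the homology of $F_{[1,\infty)}(I)$. So this relative complex is acyclic, completing the induction.

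Thus adding a column on either side of a grid with at least $2J-1$ columns preserves homology. The same holds for rows. Passing to the union and applying (4), we conclude that $e_G$ is a homology isomorphism when $m,n\ge2J-1$.

**Step 5: Simple connectivity.** Let $P_\square\subseteq P$ consist of the plans in which every zone is the vertex set of a single cell. For each $A\in P$, the poset $(P_\square)_{\le A}$ is nonempty and connected, since it is a product of face posets of connected complexes.

Choose an element of $P_\square$ below each plan. For an edge $A<A'$, join the two chosen elements within $(P_\square)_{\le A'}$. The poset $P_{\le A'}$ is a cone, so this construction pushes every edge path of $P$ into $P_\square$ up to homotopy. Therefore $P_\square\hookrightarrow P$ is bijective on components and surjective on fundamental groups.

The poset $P_\square$ is the face poset of the cube complex $Y\subset\mathrm{Conf}_J(\mathbb R^2)$ of Alpert et al. (2020), whose cubes are products of pairwise disjoint cells. For $m,n\ge J$, this inclusion is known to be an equivalence. We include the short argument, placing the vertices at positive integer coordinates.

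Consider a system $\Lambda$ of strict inequalities between coordinates on the same axis, with at least one inequality for every pair of points. Let $U_\Lambda$ be its convex solution set, and let $Y_\Lambda$ be the union of the closed cubes of $Y$ inside it. These families cover the two spaces and are closed under intersection.

If $\Lambda$ has a cycle, both sets are empty. Otherwise, $Y_\Lambda$ is cut out by the conditions $\lceil a\rceil<\lfloor b\rfloor$ for the inequalities $a<b$ of $\Lambda$. Process the coordinates in an order compatible with $\Lambda$, sliding each down to the least positive integer above its predecessors. The final coordinates depend only on $\Lambda$ and are at most $J$. So $Y_\Lambda$ is nonempty and contractible, and Lemma 4 applies.

The group $\pi_1(\mathrm{Conf}_J(\mathbb R^2))$ is normally generated by one loop for each pair $i,j$, in which point $i$ circles point $j$ alone. When $m,n\ge2J-1$, realize this loop in $Y$ by moving $i$ through the eight vertices around $j$, with the other points outside that $3\times3$ block. In $P$, the whole loop lies below the plan whose $i$th zone is the ring of eight vertices. It is therefore null-homotopic.

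Hence $P$ is simply connected. Step 4 and Whitehead's theorem give the "if" direction of (a).

For the remark after Theorem 1, observe that filling every zone retracts the enclosure-free plans onto those without holes. For a plan $A$ without holes, $(P_\square)_{\le A}$ is the face poset of the contractible complex $\prod_j\widehat A_j$. By Lemma 3, the enclosure-free plans are equivalent to $Y$.

**Step 6: Smaller grids.** For $1\le j<J$, let $\omega_j\in H^2(\mathrm{Conf}_J(\mathbb R^3))$ be the pullback of a generator of $H^2(S^2)$ along the direction of $p_{j+1}-p_j$. The combined map to $(S^2)^{J-1}$ has a section, given by $p_1=0$ and $p_{j+1}=p_j+3^{-j}v_j$. Thus
$$\omega_1\cdots\omega_{J-1}\ne0.\tag{7}$$

Let $P^{(j)}$ be the ideal of plans in which zone $j+1$ does not enclose zone $j$. By the definition of $W$, the vector $p_{j+1}-p_j$ never points straight up on the image of $P^{(j)}$. So $\omega_j$ pulls back to zero there.

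An enclosing zone extends beyond the enclosed zone on all four sides. If $\min(m,n)\le2J-2$, no plan has $J$ nested zones, and the ideals $P^{(j)}$ cover $P$. By Lemma 7, the product (7) pulls back to zero. Hence $e_G$ is not an equivalence, which completes (a).

**Step 7: Planar maps.** Let $\Gamma$ be the $(2q-1)\times(2q-1)$ grid. Taking unions of branch sets defines a map $\beta:P(\Gamma,q)\to P(G,q)$. It factors through $P(G,J)$: place the extra zones on fixed unused regions, and then forget them. It therefore suffices to show that $e\theta\beta$ is an equivalence for some drawing of $G$.

The graph $\Gamma$ is a subdivision of a 3-connected graph. By Whitney's uniqueness theorem, any two of its drawings in the sphere differ by a homeomorphism. Draw $G$ so that its unbounded face lies in the face of the minor bounded by the rim of $\Gamma$.

Contract a spanning tree of each branch set within its thin neighborhood. This gives a drawing of $\Gamma$ in which $\Gamma[B]$ lies in $\theta(\beta B)$ for every connected $B$. It is the image of the standard drawing under a homeomorphism $\varphi$ of the plane.

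For a sufficiently thin standard thickening $\theta_\Gamma$, we then have $\varphi\theta_\Gamma\le\theta\beta$. Since $\varphi\times\mathrm{id}$ carries $W(A)$ onto $W(\varphi A)$,
$$e\theta\beta\ \simeq\ e\varphi\theta_\Gamma\ \simeq\ (\varphi\times\mathrm{id})\,e\theta_\Gamma .$$
The last map is an equivalence by (a). ∎

### Proof of Theorem 2

**The lower bound.** By Theorem 1(b) and (7), there are classes $\alpha_1,\dots,\alpha_{q-1}\in H^2(\mathcal S)$ whose product is nonzero. By Step 0, the product remains nonzero on $\mathcal K$.

Suppose a constraint-free autoencoder has at most $q-1$ labels and error less than $\delta<1/2$ on $\mathcal K$. Put $g_c=\mathtt{dec}_c\circ\mathtt{enc}_c$. The open sets
$$U_c=\{x\in\mathcal K:\|g_c(x)-x\|_\infty<\delta\}$$
cover $\mathcal K$.

For $x\in U_c$, define $x'=(x-2\delta)_+$ entrywise. Since $2\delta<1$, the tuple $A(x')$ belongs to the chain defining $x$, so $x'\in\mathcal S$. If $x_{lj}>2\delta$, then the other entries in row $l$ of $x$ vanish, and
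$$g_c(x)_{lj}>\delta>g_c(x)_{lk}\qquad(k\ne j).$$
Thus $A(x')\le A(x)$ and $A(x')\le A(g_c(x))$. By (1), the segments from $x$ to $x'$ and from $x'$ to $g_c(x)$ lie in $\mathcal S$.

The inclusion $U_c\hookrightarrow\mathcal S$ is therefore homotopic to $g_c$, which factors through $\mathbb R^d$. So $\alpha_c$ vanishes on $U_c$. By Lemma 7, the product of the classes vanishes on $\mathcal K$, a contradiction.

**Generic biases.** Adding a sufficiently small bias $b$ to the decoders keeps the error below $1/2$. For each such $b$, the lower bound gives $c$ and $z$ with $x=\mathtt{dec}_c(z)+b\notin\mathcal S$. Some $A_j(x)$ is then empty or disconnected.

In each row $l$, choose a maximizing column $a(l)$, with $a(l)\ne j$ whenever the row is tied. Let $C_a$ be the open cone of matrices whose unique row maxima occur at these columns. For every $v\in C_a$, the matrix $x+v$ has no ties and its $j$th zone is $A_j(x)$. The same holds on a neighborhood of $z$, so the bias $b+v$ has the asserted property.

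The biases with this property form an open set, and there are only finitely many cones $C_a$. Hence the exceptional small biases form a measurable set with no density points. By Lebesgue's density theorem, it has measure zero.

**The upper bound.** By Theorem 1(a) and Lemma 7, $\mathcal S$ has an open cover by $J$ sets, each contractible within $\mathcal S$. Write $\mathcal D=\mathcal D_1\cup\dots\cup\mathcal D_J$, where $\mathcal D_c$ is compact and lies in the $c$th set.

The set $\mathcal S$ is a union of faces of a hyperplane arrangement, so it is locally star-shaped. Each inclusion $\mathcal D_c\hookrightarrow\mathcal S$ is null-homotopic, so Lemma 8 extends it to a map $\mathtt{dec}_c:\mathcal X\to\mathcal S$. Take $d=LJ$ and let every encoder be the identity. ∎

### Technical lemmas

**Lemma 3** (Quillen 1978). *Order-preserving maps $f\le g$ are homotopic. An inclusion of posets $X'\subseteq X$ is an equivalence if $X'_{\le x}$ is contractible for every $x\in X$.*

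**Lemma 4** (Gluing; Hatcher 2002, §4.G). *Suppose two spaces have finite covers with the same index set, each a cover of a CW complex by subcomplexes or of a metric space by open sets. A map respecting the covers is an equivalence if it is one on every intersection of one or more members.*

**Lemma 5** (Slices; Thomason 1979). *Let $R$ be an ideal in a product $X\times Y$ of finite posets, with slices $R_x=\{y:(x,y)\in R\}$. Then $R$ is naturally equivalent to the homotopy colimit of its slices. In particular, $R\to X$ is an equivalence if all slices are contractible, and an inclusion of ideals is an equivalence if it is one on every slice.*

**Lemma 6** (Lurie 2017, Theorem A.3.1, for contractible open sets). *Let $W$ be an order-preserving map from a poset $Q$ to the contractible open subsets of a manifold $M$. Suppose $\{A:p\in W(A)\}$ is contractible for every $p\in M$. Then any map $Q\to M$ sending each simplex with top $A$ into $W(A)$ is an equivalence.*

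**Lemma 7** (Cornea et al. 2003, Chapter 1). *If a space is covered by $t$ open sets, or by $t$ subcomplexes, and the cohomology class $\alpha_i$ vanishes on the $i$th, then $\alpha_1\cdots\alpha_t=0$. A space equivalent to a simply connected CW complex of dimension $2t$ has an open cover by $t+1$ sets, each contractible within it.*

**Lemma 8** (Borsuk's extension theorem; Hu 1965). *A locally contractible subset $M$ of Euclidean space is an absolute neighborhood retract. Consequently, every null-homotopic map to $M$ from a closed subset of a metric space extends to the whole space.*
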